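# Conservative Dueling Bandits beyond Bradley–Terry: The Minimax Price of a Baseline Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

A conservative dueling bandit displays two items per round and must, at all times, keep the cumulative score of the better one above $(1-\alpha)$ times that of a baseline. Existing guarantees assume Bradley–Terry preferences, add regret of order $1/\alpha^2$, and have no matching lower bound. We determine the minimax regret for general model classes, up to logarithms, jointly in the horizon $T$, the number of items $K$, the class size and $\alpha$.

The price of the constraint is set by transitivity. Under strong stochastic transitivity and the triangle inequality, the unconstrained rate is attainable even at $\alpha=0$. Under strong transitivity alone, the price scales as $\min\{(T/\alpha)^{1/3},T^{2/3}\}$. For totally ordered or arbitrary preferences, it scales as $\min\{1/\alpha^2,T\}$. Revealing the baseline's score restores $\sqrt T$ regret at $\alpha=0$ for arbitrary preferences, at a necessary extra factor $\sqrt K$. The algorithms access the model class only through an online regression oracle.

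## 1. Introduction

A system that learns from pairwise comparisons experiments on its own users. When it replaces a policy that already works, its operator wants to know that those users are never much worse off in aggregate. For numerical rewards, this is the conservative bandit problem (Wu et al., 2016; Kazerouni et al., 2017; Deb et al., 2025). In multi-armed and linear bandits, staying above $(1-\alpha)$ times the baseline adds regret of order $1/\alpha$ (Wu et al., 2016; Yang et al., 2022). With no slack, regret is linear (see also Lattimore, 2015).

Deb, Ghavamzadeh and Banerjee (2026) brought this requirement to contextual dueling bandits, scoring a pair by its better item. For Bradley–Terry–Luce (BTL) preferences, they prove regret bounds with an additive term of order $1/\alpha^2$. They leave open lower bounds, non-transitive preferences scored against a von Neumann winner (Dudík et al., 2015), and online estimation of the baseline's score.

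These three questions are connected. A pair containing the baseline never loses ground, and it gains whenever its other item has a higher score. A poor baseline is therefore a source of safety budget. However, the learner can spend a gain only after certifying it, and beating the baseline in a duel need not mean having a higher score.

We show that the minimax regret is $\tilde\Theta(\min\{T,\sqrt{CT}+\Phi\})$, where $C=K\log|\mathcal F|$ for a model class $\mathcal F$. Table 1 gives the price $\Phi$ in terms of the slack $\varepsilon=\alpha\underline s$, where $\underline s$ lower-bounds the baseline's score.

| Preferences | Baseline score hidden | Baseline score revealed |
|---|---|---|
| Strongly transitive, with triangle inequality (includes BTL) | $0$ | $0$ |
| Strongly transitive | $\Psi$ | $\min\{\Psi,\sqrt{KCT}\}$ |
| Totally ordered, or arbitrary | $C/\varepsilon^2$ | $\min\{C/\varepsilon,\sqrt{KCT}\}$ |

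*Table 1: The price $\Phi$ of conservatism, with $\Psi=\big(C^2T/(\varepsilon+C/T)\big)^{1/3}$ and $1/0=\infty$.*

Our contributions are as follows.

1. **General preferences:** We give conservative algorithms that need no transitivity. With revealed scores, the learner starts with no budget and repeatedly doubles what it has earned (Section 3).
2. **Transitive preferences:** We certify gains without knowing the baseline's score. For BTL, this removes both the dependence on $\alpha$ and the exponential dependence on the utility range from the general-class bound of Deb et al. (2026) (Section 4).
3. **Lower bounds:** We match every entry of Table 1, using i.i.d. contexts and a constant failure probability (Section 5).

We build on inverse-gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020) and its game-theoretic form (Saha and Krishnamurthy, 2022), which gives the unconstrained rate $\sqrt{CT}$. Informative fallbacks and cumulative charging of oracle error come from Deb et al. (2025, 2026). Taking more risk as gains accumulate goes back to Even-Dar et al. (2008); Müller et al. (2025) do this under bandit feedback for baselines with full support. Falahatgar et al. (2018) separate transitivity assumptions in PAC maximization and ranking. Our lower bounds use the principle that bounded independence fools noisy products (Haramaty et al., 2018). Saligrama (2026) uses a related stopping argument in safe control.

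## 2. Problem Formulation

In round $t\le T$, the learner receives a context with at most $K$ items, one of which is the baseline $b_t$. Contexts may be chosen adaptively. The learner displays a pair $(x_t,y_t)$, with repetition allowed, and observes the winner.

A *model* assigns two objects to each context. The first is a skew-symmetric matrix $A$, where $x$ beats $y$ with probability $\frac12+A(x,y)$. The second is a von Neumann winner $\pi$, a distribution satisfying $A(\pi,x)\ge0$ for all $x$. We extend functions of items linearly to measures and drop $t$ when it is clear.

The *gap* of an item is $r(x)=A(\pi,x)$, and its *score* is $s(x)=\frac12-r(x)$. Since $A(\pi,\pi)=0$, the gap vanishes on the support of $\pi$. Write $D=r(b)$.

**Regret.** We use the preference regret
$$\mathrm{Reg}(T)=\sum_{t\le T}\tfrac12\big(r_t(x_t)+r_t(y_t)\big).$$

**Definition 2.1 (Baseline constraint; Deb et al., 2026).** For $\alpha\in[0,1]$, the displayed pairs are *$\alpha$-conservative* if
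$$\sum_{i\le t}\max\{s_i(x_i),s_i(y_i)\}\ge(1-\alpha)\sum_{i\le t}s_i(b_i)\qquad\text{for all }t\le T.$$

The left side minus the right side is the *surplus*. The learner knows a number $\underline s\ge0$ with $s_t(b_t)\ge\underline s$, and we set $\varepsilon=\alpha\underline s$. Scores are *revealed* if the learner is also told $s_t(b_t)$ before acting, and *hidden* otherwise.

**Definition 2.2 (Transitivity; Yue et al., 2012).** A model is *ordered* if each context has a ranking with $A(x,y)\ge0$ whenever $x$ precedes $y$, and $\pi$ is the first item $x^\star$. It satisfies *strong stochastic transitivity* (SST), or the *stochastic triangle inequality* (STI), if for $x,y,z$ in ranked order, respectively,
$$A(x,z)\ge\max\{A(x,y),A(y,z)\},\qquad A(x,z)\le A(x,y)+A(y,z).$$

SST implies, for all $x,y$,
$$A(y,x)\le r(x),\qquad\text{and}\qquad A(y,b)>0\ \Rightarrow\ r(y)\le D. \tag{1}$$
SST and STI together imply
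$$r(y)\le D+A(b,y)_+. \tag{2}$$
BTL and Thurstone models satisfy both conditions.

**Assumption 1 (Realizability and oracle).** The true model belongs to $\mathcal F$. After seeing each context, an oracle predicts a skew-symmetric matrix $\hat A_t$ with entries in $[-\frac12,\frac12]$. On every sequence of $T$ comparisons, its log-loss regret against $\mathcal F$ is at most a known $\mathcal R_{\log}\ge0$.

For a finite class, the Bayes mixture has $\mathcal R_{\log}=\log|\mathcal F|$. Given a failure probability $\delta$, put
$$E=\mathcal R_{\log}+2\log(4/\delta),\qquad C=KE.$$
The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide only absolute constants.

## 3. General Preferences: Equilibrium Play on a Reserve

The learner draws its pair from a distribution $p_t$. Let $e=A-\hat A$. For a measure $p$ on pairs, define
$$v(p)=\sum_{x,y}p(x,y)e(x,y)^2,\qquad \mathrm{cost}(p)=\sum_{x,y}p(x,y)\frac{r(x)+r(y)}2,$$
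and write $v_t=v(p_t)$.

The *gain* and *loss* of a pair are the positive and negative parts of $D-\min\{r(x),r(y)\}$. Their means under $p_t$ are $G_t$ and $L_t$. A round is *risky* if $p_t$ can produce a pair without the baseline.

**Lemma 3.1 (Good event).** With probability at least $1-\delta$:

- $\sum_{t\le T}v_t\le E$;
- $\mathrm{Reg}(T)\le2\sum_{t\le T}\mathrm{cost}(p_t)+E$;
- the surplus at every time $t$ is at least $\varepsilon t+\sum_{i\le t}(G_i/2-2L_i)-E$.

All upper bounds below are deterministic consequences of this event.

**Safety budget.** An *epoch* is a block of $n$ rounds with a reserve $W\ge0$. Its *balance* is $W+\sum_i(G_i/2-2L_i)$, summed over its rounds so far, and its *cost* is $\sum_i\mathrm{cost}(p_i)$. It is *solvent* if the balance is at least $E$ after every risky round.

**Lemma 3.2 (From reserves to slack).** Use epochs of lengths $n=1,2,4,\dots$ with reserves $W=\varepsilon n/2$. If every epoch is solvent, the displayed pairs are $\alpha$-conservative.

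When $n\le C$, we display $(b,b)$ throughout, at cost at most $\sqrt{Cn}$. From now on, assume $n>C$.

**Regularized equilibrium.** The first inequality below is a version of the per-round bound of Saha and Krishnamurthy (2022). The second lets us certify gains.

**Lemma 3.3 (Regret and coverage).** For each $u>0$ there is a distribution $q_u$, depending only on $\hat A$, such that, with $z=Kv(q_u\otimes q_u)/u^2$,
$$r(q_u)\le u(1+z),\qquad q_u(\operatorname{supp}\pi)\ge\frac{1-z}{2K}.$$

When the oracle is accurate, pairing the baseline with a draw from $q_u$ gains at least order $D/K$. Smaller $u$ lowers the regret of this pair. But keeping the oracle accurate at scale $u$ requires risky comparisons, and hence a balance of order $C/u$. Algorithm 1 uses each scale to pay for the next.

> **Algorithm 1** (Ladder; revealed scores, no reserve)
>
> Set $\eta=\sqrt{KC\log(n)/n}$ and $H=0$. Let $J\ge0$ be the least integer with $12\cdot2^{-J}\le\eta$. In each round:
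>
> 1. If $D\le\eta$, display $(b,b)$ and go to the next round.
> 2. Let $j\in\{0,\dots,J\}$ be largest with $H\ge7C2^j$, or $j=0$ if there is none. Set $u=2^{-j}$.
> 3. If $j=0$, pair $b$ with a uniformly random item.
> 4. If $j\ge1$ and $D\ge12u$, sample from $q_u\otimes q_u$.
> 5. If $j\ge1$ and $D<12u$, sample from $f\,q_u\otimes q_u+(1-f)\,b\otimes q_u$, where $f=D/(32Ku)$.
> 6. Add the credit $h=\min\{D,12u\}/(16K)$ to $H$.

**Theorem 3.1 (General preferences).** Under Assumption 1, there are algorithms that, with probability at least $1-\delta$, are $\alpha$-conservative and satisfy
$$\mathrm{Reg}(T)\lesssim\begin{cases}\sqrt{CT}+C/\varepsilon^2&\text{with hidden scores},\\[2pt] \sqrt{CT}+\min\{C/\varepsilon,\sqrt{KCT}\}\log T&\text{with revealed scores}.\end{cases}$$

*Proof sketch.* With hidden scores, display the baseline until the reserve covers the unconstrained regret. This is the usual conservative argument. With revealed scores, leaving the baseline only when $D\gtrsim C/W$ gives the term $C/\varepsilon$. Alternatively, each level of Algorithm 1 costs $O(KC/\eta)$, which gives the term $\sqrt{KCT}$. Details are in Appendix A. ∎

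## 4. Transitive Preferences: Certifying Gains from Comparisons

Under SST, (1) gives $D=\max_yA(y,b)$, so comparisons with the baseline can estimate its score. Moreover, an item that beats the baseline can safely replace it.

We use three phases. The first earns a small balance by occasionally pairing $b$ with $x^\star$. The second explores with a predicted improvement in place of $b$, and the small balance covers the wrong predictions. This phase earns enough to pay for unconstrained learning in the third.

**Parameters.** Fix $a,\eta\in(0,1]$ with $a\eta^2n=C$, and set
$$R=\eta n,\qquad\gamma=\frac RE=\frac K{a\eta},\qquad\xi_t=\eta+\gamma v_t.$$
Then $R\ge\sqrt{Cn}$, and $\sum_t\xi_t\le2R$ over the epoch.

A *scout* computes four objects from $\hat A$ and $b$:

- an estimate $\theta\in[\eta,1]$ of the baseline's gap;
- a measure $\nu$ on items, of mass at most $1$;
- a set $S$ on which $\hat A(y,b)\ge\theta/2$ and $\nu(y)\ge1/(3K)$;
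- a measure $\omega$ on pairs, of mass at most $7$.

When $S\ne\emptyset$, let $\sigma$ be a von Neumann winner of $\hat A$ restricted to $S$.

> **Algorithm 2** (Three phases; hidden scores)
>
> In Phases 1 and 2, put all unassigned probability on $(b,b)$. The constants $c_1,c_2$ are absolute.
>
> 1. Sample from $\frac1{10}(\omega+a\,b\otimes\nu)$ until the sum of $\theta_t$ over this phase reaches $c_1R$.
> 2. Use the same measure, adding $\frac1{10}(b\otimes\sigma+a\,\sigma\otimes\nu)$ when $S\ne\emptyset$, until the sum of $\theta_t$ over this phase reaches $c_2R$.
> 3. For the rest of the epoch, sample from $q_u\otimes q_u$ with $u=\sqrt{C/n}$.

**Definition 4.1 (Valid scout).** Let $\Lambda\in\{0\}\cup[E,aR]$, with $\omega=0$ if $\Lambda=0$. A scout is *$\Lambda$-valid* if every round of Phases 1 and 2 satisfies:

- **(S1)** $D\lesssim\theta+\xi$ and $\theta\lesssim D\,\mathbf 1\{x^\star\in S\}+\xi$.
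- **(S2)** $a\,r(\nu)\lesssim\theta+\xi$ and $\mathrm{cost}(\omega)\lesssim(\Lambda/R)(\theta+\xi)$.
- **(S3)** In Phase 2 with $S\ne\emptyset$, the quantity $\ell=\mathbb E_{y\sim\sigma}(r(y)-D)_+$ satisfies $a\ell\lesssim(1/\eta+\Lambda/E)\,v_t$.

**Lemma 4.1 (Three-phase guarantee).** There are absolute constants $c_0,c_1,c_2$ such that, with a $\Lambda$-valid scout and $W\ge c_0\Lambda$, Algorithm 2 is solvent and has cost $O(R)$.

**Lemma 4.2 (Scouts).** For $u\in[\sqrt{C/n},1]$, set $\eta=(Cu/n)^{1/3}$ and $a=\eta/u$.

1. Under SST and STI, there is a $0$-valid scout for $u=\sqrt{C/n}$.
2. Under SST, there is a $0$-valid scout for $u=1$.
3. Under SST, there is a $(C/u)$-valid scout for every such $u$.

Without STI, an item can tie with the baseline and still have a large gap. The third scout spends the reserve on screening such items down to gap $u$.

**Theorem 4.1 (Transitive preferences).** Under Assumption 1 with hidden scores, there are algorithms that, with probability at least $1-\delta$, are $\alpha$-conservative and satisfy
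$$\mathrm{Reg}(T)\lesssim\begin{cases}\sqrt{CT}&\text{under SST and STI},\\[2pt] \sqrt{CT}+\big(C^2T/(\varepsilon+C/T)\big)^{1/3}&\text{under SST}.\end{cases}$$
Both bounds include $\alpha=0$.

*Proof.* By Lemmas 4.1 and 4.2, an epoch costs $O((Cun^2)^{1/3})$. Under SST and STI, the first scout gives $O(\sqrt{Cn})$.

Under SST, use the second scout if $W<c_0C$. Otherwise use the third, with $u=\max\{c_0C/W,\sqrt{C/n}\}$. The cost is
$$O\Big(\sqrt{Cn}+\big(C^2n^2/(W+C)\big)^{1/3}\Big).$$
With $W=\varepsilon n/2$, both terms grow geometrically across epochs. Sum them and apply Lemmas 3.1 and 3.2. ∎

Taking the better of Theorems 3.1 and 4.1 gives every upper bound in Table 1.

**Remark (Bradley–Terry preferences).** Suppose utilities have range $B$. An item with utility gap $g$ has $r=\frac12\tanh(g/2)\gtrsim g/(1+B)$. Theorem 4.1 therefore gives utility regret $O\big((1+B)\sqrt{KT\log(4|\mathcal F|/\delta)}\big)$ at $\alpha=0$. The corresponding bound of Deb et al. (2026) has a leading factor exponential in $B$ and diverges as $\alpha\to0$.

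## 5. Lower Bounds

**Theorem 5.1 (Every entry is tight).** There is an absolute constant $K_0$ such that the following holds. Fix an entry of Table 1, integers $K\ge K_0$, $k\ge1$ and $T\ge Kk$, and $\alpha\in[0,1]$. There is a class $\mathcal F$ of the corresponding type, with i.i.d. contexts, $\underline s=\frac14$ and
$$\log|\mathcal F|\lesssim(k+\log T)\log T,$$
that has this property. If on every model in $\mathcal F$ a learner is, with probability at least $0.9$, both $\alpha$-conservative and of regret at most $\bar R$, then
$$\bar R\gtrsim\min\{T,\sqrt{CT}+\Phi\},\qquad\text{evaluated at }C=Kk.$$
For the last row, all models in $\mathcal F$ are ordered.

*Proof sketch.* The learner may only need to detect that it is gaining, which can be easier than learning the model. We therefore make detection hard as well. Each context has a hidden winner, selected by a random low-degree polynomial. Until the learner has collected order $k$ units of information, these winners look fresh and uniform in every round.

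For hidden scores, we construct two families with the same average comparison probabilities. In one, the baseline is optimal and dropping it violates the constraint. In the other, keeping it incurs regret. For revealed scores, we use the fact that gains arrive at rate only $O(D/K)$. Details are in Appendix C. ∎

**Remark (The value of the baseline's score).** Deb et al. (2026) show that their BTL guarantees survive when exact baseline scores are replaced by crude bounds. This does not extend to all ordered models. At $\alpha=0$, knowing the score makes the difference between $\sqrt T$ and linear regret.

## 6. Conclusion

The price of a baseline constraint under preference feedback is the cost of certifying gains over the baseline. With hidden scores and no slack, three standard levels of transitivity give regret $\sqrt T$, $T^{2/3}$ and $T$. The term $1/\alpha^2$ is unnecessary for BTL, but it is the exact price for arbitrary preferences with hidden scores.

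The bounds match up to logarithms when $K\ge K_0$, $\log|\mathcal F|\gtrsim\log^2T$ and $\underline s$ is constant. They are worst-case over classes of a given size, so they do not give $K$-independent rates for linear models. For non-transitive models, we measure regret against a von Neumann winner. The rate for best-response regret with revealed scores remains open.

## Appendix A. Proofs for Section 3

### A.1 The good event (Lemma 3.1)

Let $Y_t$ be the oracle's log loss minus that of the true model. Given the pair, $\mathbb E\exp(-Y_t/2)$ is the Hellinger affinity of the true and predicted outcome laws. This is at most $1-e(x_t,y_t)^2/2$. Hence $\exp(\frac12\sum_{i\le t}(v_i-Y_i))$ is a supermartingale. Since $\sum_{t\le T}Y_t\le\mathcal R_{\log}$, Ville's inequality gives $\sum_tv_t\le E$ except with probability $\delta/4$.

For $x\in[0,1]$, we have $\exp(-x)\le1-x/2$ and $\exp(x)\le1+2x$. Let $X_i\in[0,1]$ be adapted, with conditional means $\bar X_i$. By Ville's inequality, each of
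$$\sum_{i\le t}X_i\ge\tfrac12\sum_{i\le t}\bar X_i-\log\tfrac4\delta,\qquad \sum_{i\le t}X_i\le2\sum_{i\le t}\bar X_i+\log\tfrac4\delta$$
holds for all $t$ except with probability $\delta/4$. Apply the first to gains, and the second to losses and to regrets. A round's surplus is its gain minus its loss plus $\alpha s(b)\ge\varepsilon$, which proves the lemma. ∎

### A.2 Reserves (Lemma 3.2)

Rounds that are not risky have $L_t=0$, so the balance of a solvent epoch is always nonnegative. The reserves of the epochs begun by time $t$ sum to at most $\varepsilon t$. Lemma 3.1 therefore makes the surplus nonnegative after every risky round. Every other round displays the baseline and cannot decrease the surplus. ∎

### A.3 Regularized equilibrium (Lemma 3.3)

Put $\lambda=K/u$. The map $q\mapsto\arg\max_p\{\lambda\hat A(p,q)+\sum_x\log p_x\}$ is continuous on the simplex, so it has a fixed point $q=q_u$. By first-order optimality, $\lambda\hat A(x,q)+1/q_x$ does not depend on $x$. Averaging under $q$ shows that it equals the number of items, which is at most $K$.

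Let $\chi=\sum_x\pi_x/q_x$ and $v=v(q\otimes q)$. Cauchy–Schwarz gives
$$e(\pi,q)\le\sqrt{\chi v}\le\frac{\chi}{2\lambda}+\frac{\lambda v}2.$$
Therefore
$$0\le r(q)\le\frac{K-\chi}{\lambda}+e(\pi,q)\le u+\frac{uz}2-\frac{\chi}{2\lambda}.$$
This proves the first claim and shows $\chi\le K(2+z)$. Finally, $q(\operatorname{supp}\pi)\ge1/\chi\ge(1-z)/(2K)$. ∎

### A.4 Proof of Theorem 3.1

Call a round *free at scale $u$* if $p_t=q_u\otimes q_u$. In such a round, $G_t\ge D-r(q_u)$ and $L_t\le r(q_u)$. Hence
$$\mathrm{cost}(p_t)\le u+\frac{Kv_t}u,\qquad \frac{G_t}2-2L_t\ge\frac D2-3u-\frac{3Kv_t}u. \tag{3}$$

**Hidden scores.** If $W\ge7\sqrt{Cn}$, make every round free at scale $\sqrt{C/n}$. By (3), the cost is at most $2\sqrt{Cn}$ and the balance drops by at most $6\sqrt{Cn}$. The epoch is solvent because $E\le\sqrt{Cn}$.

Otherwise, display $(b,b)$ throughout. This happens only when $n<196C/\varepsilon^2$, so these epochs cost $O(C/\varepsilon^2)$ in total.

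**Revealed scores, using the reserve.** Set $u=\max\{4C/W,\sqrt{C/n}\}$. Make a round free at scale $u$ when $D\ge6u$, and display $(b,b)$ otherwise. If any round is risky, then $u\le1$, and (3) gives a balance of at least $W-3C/u\ge C/u\ge E$. The cost is at most $6un+C/u\lesssim\sqrt{Cn}+C/\varepsilon$.

**Revealed scores, using Algorithm 1.** Rounds with $D\le\eta$ cost at most $\eta n$ in total, so assume $\eta<\frac12$. Let $z$ be as in Lemma 3.3, with $z=0$ at level $0$. We claim that every round with $D>\eta$ satisfies
$$\frac{G_t}2-2L_t\ge h-\frac{6Kv_t}u,\qquad hz\le\frac{2Kv_t}u,\qquad\mathrm{cost}(p_t)\le7u(1+z). \tag{4}$$

In Step 3, this holds because $G_t\ge D/K$ and $L_t=0$. In Step 4, it follows from (3), $D\ge12u$ and $h\le u$.

In Step 5, we have $f\le\frac12$ and $h=D/(16K)=2fu$. Lemma 3.3 gives
$$G_t\ge\frac{D(1-z)}{4K}=4h(1-z),\qquad L_t\le fu(1+z)=\frac{h(1+z)}2.$$
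Thus $G_t/2-2L_t\ge h-3hz$. Also $v_t\ge fu^2z/K=huz/(2K)$, and the cost is at most $D/2+u(1+z)$. This proves (4).

Levels never decrease. At level $j\ge1$, the balance is therefore at least $H-6C/u\ge C/u\ge E$. Level $0$ has no risky rounds, so the epoch is solvent.

At a level $j<J$, we have $h\ge\eta/(16K)$. By (4),
$$\mathrm{cost}(p_t)\lesssim\frac{Ku}{\eta}\Big(h+\frac{Kv_t}u\Big).$$
The credits earned at this level total at most $14C/u+1$, so the level costs $O(KC/\eta)$. At level $J$, all rounds with $D>\eta$ are free at scale $u\asymp\eta$, and they cost $O(\eta n+C/\eta)$. Since $J\lesssim\log n$, the epoch costs $O(\sqrt{KCn\log n})$.

In each case, summing over epochs and applying Lemmas 3.1 and 3.2 proves the theorem. ∎

## Appendix B. Proofs for Section 4

Write $v=v_t$. We repeatedly use
$$\sqrt{Kv/a}=\sqrt{\eta\gamma v}\le\xi. \tag{5}$$

### B.1 The three phases (Lemma 4.1)

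Over Phases 1 and 2, we have $\sum(\theta+\xi)\le c_3R$, where $c_3=c_1+c_2+4$.

**Cost.** By (S3) and $\Lambda\le aR$, we have $\ell\lesssim\gamma v$, so $r(\sigma)\le D+\ell\lesssim D+\xi$. With (S1) and (S2), every round of the first two phases costs $O(\theta+\xi)$. By (3), Phase 3 costs at most $2\sqrt{Cn}\le2R$.

**Losses.** In the first two phases, only $\omega$ and $\sigma\otimes\nu$ can incur a loss, so $L_t\le\mathrm{cost}(\omega)+a\ell$. By (S2) and (S3),
$$2\sum L_t\le O(c_3\Lambda)+O(E/\eta). \tag{6}$$
The term $O(E/\eta)$ arises only in Phase 2, and its constant does not depend on $c_1$ or $c_2$.

**Gains.** By (S1), a completed Phase $i\in\{1,2\}$ has
$$\sum D\,\mathbf 1\{x^\star\in S\}\ge(c\,c_i-2)R$$
for an absolute $c>0$.

In Phase 1, $G_t\ge\frac a{30K}D\,\mathbf 1\{x^\star\in S\}$. Since $aR/K=E/\eta\ge E$, we can choose $c_1$ so that half of this phase's gain exceeds $E$ plus the last term of (6).

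In Phase 2, suppose $x^\star\in S$. Then $\hat A(x^\star,\sigma)\le0$ and $\nu(x^\star)\ge1/(3K)$. The component $a\,\sigma\otimes\nu$ therefore gives
$$r(\sigma)\le e(x^\star,\sigma)\lesssim\sqrt{Kv/a}\le\xi.$$
The component $b\otimes\sigma$ now yields $G_t\ge\frac1{10}D\,\mathbf 1\{x^\star\in S\}-O(\xi)$. Choose $c_2$ so that half of this phase's gain exceeds $6R$.

**Solvency.** Choose $c_0$ so that $c_0\Lambda$ covers the first term of (6) plus $\Lambda$. In Phase 1, either $\Lambda=0$ and no round is risky, or the balance is at least $\Lambda\ge E$. In Phase 2, the gain from Phase 1 keeps the balance at least $E$. In Phase 3, the balance drops by at most $6\sqrt{Cn}\le6R$, which the gain from Phase 2 covers. ∎

### B.2 The first two scouts (Lemma 4.2, parts 1 and 2)

Both scouts use
$$\theta=\max\{\eta,\max_y\hat A(y,b)\},\qquad S=\{y:\hat A(y,b)\ge\theta/2\},\qquad\omega=0.$$
The second part of (S1) is trivial when $\theta=\eta$, since $\eta\le\xi$.

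**Part 1.** Here $a=1$ and $\gamma=K/\eta$. Put
$$\rho(x)=\theta-\hat A(x,b),\qquad\nu(x)=\frac1{K(1+\rho(x)/\theta)}.$$
Then $\nu\ge2/(3K)$ on $S$, and $\rho(\nu)\le\theta$. For every $x$, we have $e(x,b)^2\le10v/\nu(x)\le10\gamma v(\theta+\rho(x))$. Hence
$$|e(x,b)|\le\frac{\theta+\rho(x)}8+O(\xi).$$

Taking $x=x^\star$ gives $D\le\frac98\theta-\frac78\rho(x^\star)+O(\xi)$. If $\theta>\eta$, some item has $\rho=0$, so (1) gives $D\ge\frac78\theta-O(\xi)$. If also $x^\star\notin S$, then $\rho(x^\star)>\theta/2$, and the two bounds force $\theta\lesssim\xi$. This proves (S1).

By (2), $r(x)\le D+\rho(x)+|e(x,b)|$. Summing against $\nu$ proves (S2).

For $y\in S$, (2) gives
$$(r(y)-D)_+\le(|e(y,b)|-\theta/2)_+\le\frac{e(y,b)^2}{2\eta}.$$
Averaging over $\sigma$ proves (S3).

**Part 2.** Here $a=\eta$. Take $\nu(x)=1/K$. By (5), $|e(x,b)|\lesssim\xi$ for all $x$, so (1) gives $|D-\theta|\lesssim\xi$. If $x^\star\notin S$, then $D\le\theta/2+O(\xi)$, which forces $\theta\lesssim\xi$. This proves (S1). Condition (S2) holds because $a\,r(\nu)\le\eta$.

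If $y\in S$ and $r(y)>D$, then (1) gives $|e(y,b)|\ge\theta/2$. Consequently, in Phase 2,
$$\sigma\{y:r(y)>D\}\lesssim v/\theta^2. \tag{7}$$
Thus $a\ell\lesssim v/\eta$, which is (S3). ∎

### B.3 The screening scout (Lemma 4.2, part 3)

**Two potentials.** The predicted matrix need not be transitive. We extract from it a predicted gap $\rho(x)$, and a number $\psi(y)$ measuring the evidence that $y$ is not the winner. Consider the equations
$$\rho(x)=\max\Big\{0,\max_y\big[\hat A(y,x)-\phi(y)\big]\Big\},\qquad\phi(y)=\max_x\big[\rho(x)/2-\hat A(y,x)\big].$$
Their composition is a $\frac12$-contraction in the supremum norm, so they have a solution. Taking $x=y$ shows $\phi(y)\ge\rho(y)/2$.

For each $y$, let $y'$ attain the maximum defining $\phi(y)$. If $\rho(y')>0$, let $y''$ attain the maximum defining $\rho(y')$. Otherwise let $y''=y'$. In both cases, $\hat A(y'',y')\ge\rho(y')+\rho(y'')/2$. Define
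$$\psi(y)=\hat A(y'',y')-\hat A(y,y')\ \ge\ \phi(y)+\tfrac12\big(\rho(y')+\rho(y'')\big).$$
It follows that, for all $x,y$,
$$\tfrac12\rho(x)-\psi(y)\le\hat A(y,x)\le\rho(x)+\psi(y),\qquad\rho(y)+\rho(y')+\rho(y'')\le2\psi(y). \tag{8}$$

**The scout.** Let $\theta\ge\eta$ be the least number such that
$$\hat A(y,b)\le\theta\big(1+\psi(y)/\bar u\big)\quad\text{for all }y,\qquad\text{where }\bar u=\max\{u,\theta\}. \tag{9}$$
The right side is continuous and increasing in $\theta$. Thus $\theta\le1$, and equality holds for some $y$ if $\theta>\eta$. Note that $a\bar u\le\theta$. Set
$$\nu(x)=\frac1{K(1+\rho(x)/\bar u)},\qquad w_y=\frac1{K(1+\psi(y)/\bar u)},$$
$$S=\{y:\psi(y)\le\bar u,\ \hat A(y,b)\ge\theta/2\}.$$
By (8), $\nu\ge1/(3K)$ on $S$. Writing $[\cdot]$ for a point mass, define
$$\mu=\nu+\sum_yw_y\big([y]+2[y']+[y'']\big),\qquad f=\frac{\theta C}{\bar u^2R},$$
$$\omega=f\Big(\nu\otimes\mu+\sum_yw_y\big([(y,y')]+[(y'',y')]\big)\Big).$$
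The mass of $\mu$ is at most $5$, and $f\le C/(uR)\le1$. So $\omega$ has mass at most $7$.

Throughout the rest of the proof, let
$$z=\frac{Kv}{f\bar u^2}=\frac{\gamma v}\theta,\qquad\beta=\frac{\psi(x^\star)}{\bar u}.$$
In particular, $\theta z\le\xi$.

**The winner is rarely screened out.** Take $y=x^\star$. By (1), $A(y,y')\ge A(y'',y')$, so $\psi(y)\le|e(y,y')|+|e(y'',y')|$. Each of these pairs is given weight $fw_y$ in $\omega$. Hence $z\gtrsim\beta^2/(1+\beta)$, and therefore
$$\beta\lesssim1+z,\qquad\nu(x^\star)\gtrsim\frac1{K(1+z)},\qquad\beta>1\ \Rightarrow\ z\gtrsim1. \tag{10}$$

**Proof of (S2).** By (8), $\rho(\mu)\le5\bar u$. The component $f\,\nu\otimes\mu$ and (10) give
$$e(x^\star,\mu)^2\lesssim\frac v{f\nu(x^\star)}\lesssim\bar u^2z(1+z).$$
Using (8) again,
$$r(\mu)\le\rho(\mu)+5\psi(x^\star)+e(x^\star,\mu)\lesssim\bar u(1+z).$$
It follows that $a\,r(\nu)\lesssim\theta(1+z)\le\theta+\xi$. Also,
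$$\mathrm{cost}(\omega)\lesssim f\,r(\mu)\lesssim\frac C{uR}(\theta+\xi).$$
This is (S2) with $\Lambda=C/u$, which lies in $[E,aR]$ because $aR=C/\eta$.

**Proof of (S1).** The component $a\,b\otimes\nu$ gives, for every $x$,
$$e(x,b)^2\lesssim\eta\gamma v\,\big(1+\psi(x)/\bar u\big). \tag{11}$$
For $x=x^\star$, the right side is $O(\theta^2z(1+z))$. With (9) and (10), this yields $D\lesssim\theta(1+z)\le\theta+\xi$.

For the second inequality, we may assume $\theta>\eta$. Take $y$ with equality in (9). By (1), (5) and (11),
$$D\ge\big(1+\psi(y)/\bar u\big)\big(\theta-O(\xi)\big).$$
Since $D\ge0$, this implies $D\ge\theta-O(\xi)$, which settles the case $x^\star\in S$.

Now suppose $x^\star\notin S$. If $\beta>1$, then (10) gives $\theta\lesssim\theta z\le\xi$. Otherwise $\hat A(x^\star,b)<\theta/2$, and (11) gives $D\le\theta/2+O(\xi)$. Again $\theta\lesssim\xi$.

**Proof of (S3).** For $y\in S$, (8) gives
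$$e(x^\star,y)=r(y)+\hat A(y,x^\star)\ge r(y)+\tfrac12\rho(x^\star)-\bar u.$$
On the other hand, the AM–GM inequality gives
$$e(x^\star,y)\le\frac{\bar u+\rho(x^\star)}2+\frac{e(x^\star,y)^2}{2(\bar u+\rho(x^\star))}.$$
The terms $\rho(x^\star)/2$ cancel, leaving
$$r(y)\le\tfrac32\bar u+\frac K{2\bar u}\,\nu(x^\star)\,e(x^\star,y)^2.$$
Integrate this against $\sigma$ over the set $\{r(y)>D\}$. Bound (7) applies to the first term, and the component $a\,\sigma\otimes\nu$ controls the second. We obtain
$$a\ell\lesssim\frac{a\bar u\,v}{\theta^2}+\frac{Kv}u\le\Big(\frac1\eta+\frac\Lambda E\Big)v.\qquad∎$$

## Appendix C. Proofs for Section 5

### C.1 Hiding the winner

Let $m$ be the largest power of two not exceeding $K-2$, and take $K_0=258$, so that $m\ge256$. In this appendix put $C=mk$, which changes the claimed bounds only by constants. The items consist of a *pool* of $m$ items, the baseline, and at most one other item.

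A *template* is a family of ordered matrices $A^j$ with entries in $[-\frac14,\frac14]$, one for each pool item $j$, in which $j$ is ranked first. Let $\bar A(x,y)$ and $V(x,y)$ be the mean and variance of $A^j(x,y)$ for uniform $j$.

Contexts are uniform on a field whose size is the least power of two exceeding $100T^4$. A polynomial $g$ of degree less than $d$ defines a model. At context $X$, this model uses $A^j$, where $j$ is given by the first $\log_2m$ bits of $g(X)$. Draw $g$ uniformly, and write $j_t$ for the winner in round $t$. At distinct contexts, these winners are uniform and $d$-wise independent.

Let $\tau\le T$ be a stopping time that may depend on the pair chosen in round $\tau$, but not on its outcome. Let $Z_t$ record the learner's random seed, the contexts, and the outcomes before round $\min\{t,\tau\}$.

**Lemma C.1 (Hiding).** There is an even $d=O(k+\log T)$ with the following property. Suppose that $\sum_{t<\tau}V(x_t,y_t)\le k$ always. Then, for each $t$, the law of $(Z_t,j_t)$ is within total variation distance $\zeta=1/(100T^2)$ of $Q_t\otimes\mathrm{Uniform}$. Here $Q_t$ is the law of $Z_t$ when all outcomes follow $\bar A$.

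*Proof.* The contexts are distinct except with probability $\zeta/2$. Fix a record with distinct contexts and a value of $j_t$. Its likelihood ratio with respect to $Q_t\otimes\mathrm{Uniform}$ is $\mathbb E\exp(Y)$, where
$$Y=\sum_i\log(1+U_i),$$
and $1+U_i$ is the likelihood ratio of outcome $i$ under $A^{j_i}$ against $\bar A$. The expectation is over $g$ given $j_t$.

The $U_i$ are $(d-1)$-wise independent and have mean zero. They satisfy $1+U_i\in[\frac13,3]$ and $\sum_i\mathbb EU_i^2\le16k$. Let $\mathbb E'$ denote expectation when they are fully independent with the same marginals. Then $\mathbb E'\exp(Y)=1$. Since $(1+x)^{\pm3}\le1\pm3x+O(x^2)$ on $[-\frac23,2]$, we also have $\mathbb E'\exp(3|Y|)\le2\exp(O(k))$.

Let $P$ be the Taylor polynomial of the exponential of odd degree $d-1$. For all real $y$,
$$0\le\exp(y)-P(y)\le\frac{|y|^d\exp(|y|)}{d!}\le2^{-d}\exp(3|y|).$$
By $(d-1)$-wise independence,
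$$\mathbb E\exp(Y)\ge\mathbb EP(Y)=\mathbb E'P(Y)\ge1-2^{1-d}\exp(O(k)).$$
For a suitable $d=O(k+\log T)$, this is at least $1-\zeta/2$. A pointwise lower bound on the likelihood ratio bounds the total variation distance, and the lemma follows. ∎

Each template thus yields a class with $\log|\mathcal F|\lesssim(k+\log T)\log T$.

Call a round $t\le\tau$ a *hit* if its pair contains $j_t$. Suppose pairs of a specified kind are always displayed at most $n\ge1$ times up to $\tau$. By Lemma C.1, the expected number of hits among them is at most $2n/m+T\zeta\le3n/m$. Markov's inequality gives
$$\mathbb P\big(\text{at most }30n/m\text{ of these rounds are hits}\big)\ge0.9,\qquad\text{where }30n/m\le n/8. \tag{12}$$

In the constructions below, unspecified entries are zero or follow from skew-symmetry. The slack contributes at most $\alpha/2$ per round to the surplus. A pair is *baseline-free* if it does not contain $b$.

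### C.2 The common term $\sqrt{CT}$

Let $j$ beat every other item by $u=\frac14\sqrt{C/T}$. This is a BTL model with constant baseline score, so it applies to every entry of Table 1.

We have $V\le2u^2/m$, so Lemma C.1 applies with $\tau=T$. Every round that is not a hit has regret $u$. By (12), $\bar R\ge\frac78uT\gtrsim\sqrt{CT}$.

### C.3 Ordered preferences, hidden scores

Assume $\alpha\le\frac1{32}$, since otherwise C.2 suffices. Put $u=\max\{8\alpha,\frac14\sqrt{C/T}\}$ and add an item $y_0$. For pool items $y\ne j$, set
$$A^j(j,y)=A^j(j,y_0)=A^j(y_0,y)=u,\qquad A^j(y_0,b)=\tfrac14.$$
The ranking is $j$, $y_0$, the rest of the pool, $b$. Here $r(b)=0$, and every item other than $j$ and $b$ has gap $u$.

Add the constant model $\bar A$ to the class. It is ordered with winner $y_0$, and its baseline gap is $\frac14$.

Since $V\le4u^2/m$, we may take $\tau=n=\min\{T,\lfloor C/(4u^2)\rfloor\}$. Let $N$ count the baseline-free pairs up to time $n$. Under the template, the surplus at time $n$ is at most
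$$\alpha n/2-u(N-\text{hits}).$$
Safety and (12) imply $N\le n/16+n/8$ with probability at least $0.8$.

By Lemma C.1, the same bound holds under $\bar A$ with probability at least $0.79$. There, every pair containing $b$ has regret at least $\frac18$. Thus $\bar R\ge n/16\gtrsim\min\{T,C/\alpha^2\}$.

### C.4 Ordered preferences, revealed scores

Let $D=\min\{\frac18,\sqrt{mC/T}\}$. Every pool item beats $b$ by $D$, and $j$ beats every other pool item by $2D$. The revealed score is constant. Pairs containing $b$ have $V=0$, and all others have $V\le8D^2/m$. Put
$$n_2=\Big\lfloor\frac C{8D^2}\Big\rfloor,\qquad n=\Big\lfloor\min\Big\{T,\frac{mn_2}{240},\frac{Dn_2}{2\alpha}\Big\}\Big\rfloor.$$
Stop at round $n$ or at the $n_2$-th baseline-free pair, whichever comes first. Let $N$ count the baseline-free pairs up to that time.

A hit gains $D$, a baseline-free pair that is not a hit loses $D$, and other pairs do neither. So the surplus at $\tau$ is at most
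$$\alpha n/2+2D\cdot\text{hits}-DN.$$
With probability at least $0.8$, the learner's guarantee and the event in (12) both hold. Then $N\le n_2/2$, so $\tau=n$. Every round that is not a hit has regret at least $D$. Therefore
$$\bar R\ge\tfrac78nD\gtrsim\min\{TD,\ mC/D,\ C/\alpha\}\gtrsim\min\{T,\ \sqrt{KCT},\ C/\alpha\}.$$

### C.5 Strongly transitive preferences

Put $u=\min\{\frac14,C/(64\alpha T)\}$, so that $\Psi\asymp(uCT^2)^{1/3}$. If $u<\sqrt{C/T}$, then C.2 suffices, so assume otherwise.

For $0\le D\le u/2$, define the template $\mathcal T_D$ by
$$A^j(j,b)=D,\qquad A^j(j,y)=u,\qquad A^j(b,y)=\frac D{m-1}$$
for pool items $y\ne j$. It satisfies SST with the ranking $j$, $b$, the rest of the pool. Its mean matrix is zero for every $D$. Pairs containing $b$ have $V\le2D^2/m$, and the others have $V\le2u^2/m$.

Let $n_2=\lfloor C/(4u^2)\rfloor$, so that $\alpha T/2\le un_2/16$. For hidden scores, choose
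$$D=\tfrac12(uC/T)^{1/3},\qquad n_1=\Big\lfloor\min\Big\{T,\frac C{4D^2}\Big\}\Big\rfloor.$$
For revealed scores, choose
$$D=\tfrac12\min\{(uC/T)^{1/3},\sqrt{mC/T}\},\qquad n_1=\Big\lfloor\min\Big\{T,\frac C{4D^2},\frac{mun_2}{480D}\Big\}\Big\rfloor.$$
In both cases, $D\le u/2$ and $un_1\gtrsim TD$.

Stop at round $T$, at the $n_1$-th pair other than $(b,b)$, or at the $n_2$-th baseline-free pair, whichever comes first. Lemma C.1 applies to this stopping time. Let $\mathcal B$ be the event that $n_2$ baseline-free pairs have been displayed by then. We show that $\mathbb P(\mathcal B)\le0.3$ under $\mathcal T_D$.

**Hidden scores.** Let $\mathcal F$ contain the models of both $\mathcal T_0$ and $\mathcal T_D$. Under $\mathcal T_0$, no pair gains. On $\mathcal B$ and the event (12) for baseline-free pairs, the surplus is at most
$$\tfrac1{16}un_2-\tfrac78un_2<0.$$
Hence $\mathbb P(\mathcal B)\le0.2$ under $\mathcal T_0$. The two templates have the same mean, so Lemma C.1 gives $\mathbb P(\mathcal B)\le0.2+2\zeta$ under $\mathcal T_D$.

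**Revealed scores.** Use $\mathcal T_D$ alone. Apply (12) both to baseline-free pairs and to pairs other than $(b,b)$. On these two events and $\mathcal B$, the surplus is at most
$$\frac{un_2}{16}+\frac{30n_1D}m-\frac78n_2(u-D)\le\Big(\frac1{16}+\frac1{16}-\frac7{16}\Big)un_2<0.$$
Hence $\mathbb P(\mathcal B)\le0.3$.

**Regret.** In either case, with probability at least $0.5$ under $\mathcal T_D$, the event $\mathcal B$ fails, there are at most $n_1/8$ hits, and the regret is at most $\bar R$.

If $n_1$ pairs other than $(b,b)$ have been displayed, each that is not a hit has regret at least $u/2$. So $\bar R\ge\frac7{16}un_1\gtrsim TD$. Otherwise $\tau=T$, and each round that is not a hit has regret at least $D$, so $\bar R\ge\frac78TD$.

Finally, $TD\asymp\Psi$ for hidden scores, and $TD\asymp\min\{\Psi,\sqrt{KCT}\}$ for revealed scores. For each entry of Table 1, taking the harder of its own construction and that of C.2 proves Theorem 5.1. ∎

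**Remark (Ties).** The constructions do not depend on ties. Adding $\iota>0$ to $A(x,y)$ whenever $x$ precedes $y$ makes the ranking strict and the winner unique, and it preserves SST and STI. All probabilities, surpluses and regrets change by $O(T\iota)$, which the inequalities above tolerate for small $\iota$.
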